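# What the Importance Ratio Is Worth: Minimax Rates for Kernel Methods with General Losses Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, kernel methods weighted by the true importance ratio attain a fast excess-risk rate for a large family of convex losses. Feng et al. (2023) asked whether this remains true when the ratio is estimated. We determine the minimax target excess risk, up to logarithmic factors, as a function of the accuracy of the ratio estimate. The result covers uniformly bounded and second moment bounded ratios, every regular kernel spectrum, and every coercive Lipschitz convex loss of the residual.

The loss enters only through its second modulus of smoothness. For smooth losses, the ratio is not needed. For nonsmooth losses it is needed, even though the model is well specified and the risk grows at least quadratically. In kernel quantile regression with a second moment bounded ratio, the best rate without the ratio is the known-ratio rate raised to the power 3/4, however many unlabeled observations are available. An estimated ratio restores the known-ratio rate if and only if its Hellinger error is $O(n^{-1/4})$, up to logarithmic factors. This threshold does not depend on the kernel.

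## 1 Introduction

A predictor is often trained on one population and used on another. Under covariate shift, the two populations have different input distributions and the same conditional law of the response. The standard correction weights each source observation by the importance ratio $\phi$ of the target input law to the source input law. Since Shimodaira (2000), this correction has mostly been viewed as a remedy for misspecification.

Feng et al. (2023) studied well-specified learning in a reproducing kernel Hilbert space (RKHS) with a general convex loss. When $\phi$ has a bounded second moment, their truncated importance ratio weighted (TIRW) estimator has excess risk of nearly the order $\delta^2$, the minimax rate for the squared loss. Their bound for the unweighted estimator is much slower. TIRW requires the true $\phi$, and they leave the case of an estimated ratio open (their Sections 5 and C.6). Is the slower rate a defect of one estimator, or does $\phi$ carry information that no method can do without?

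An illustration suggests the answer. Suppose that a constant conditional median is estimated with error $n^{-1/2}$. A subpopulation may have source probability $n^{-1/2}$ and target probability $n^{-1/4}$ while $\phi$ keeps a bounded second moment. If its responses are concentrated near the median, the check loss charges the error linearly there. The target excess risk is then of order $n^{-3/4}$. A learner who knows $\phi$ can find and upweight these observations, and attains $n^{-1}$.

**Our contributions.**

1. We give upper and lower bounds that match within a factor $\log^3 n$ at every accuracy of the ratio estimate (Theorems 1 and 2). The lower bounds apply to all estimators, including those that know the target input law and have arbitrarily many unlabeled source inputs.
2. We identify the losses for which the ratio matters. For the check loss we obtain the 3/4 power law and the $n^{-1/4}$ threshold (Corollary 2).
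3. We attain these rates with a new estimator that controls the upper tail of the pointwise excess risk at all scales. It does not need to know the accuracy of the ratio estimate.
4. Without any curvature condition, we obtain rates that are sharp for the hinge loss and have the same threshold (Theorem 3).

**Related work.**

**Covariate shift adaptation.** For the squared loss, Ma et al. (2023) prove that kernel ridge regression is optimal for bounded ratios, and that truncated weighting with a known ratio is optimal under a second moment bound. See also Gogolashvili et al. (2023) and the ratio-free method of Wang (2023). Ge et al. (2024) show that unweighted maximum likelihood is minimax in smooth well-specified parametric models. Our results show that such conclusions depend on smoothness. Hanneke and Kpotufe (2019) prove transfer lower bounds for classification. Hiding a set in a large domain, as our lower bounds do, goes back at least to Ben-David and Urner (2012).

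The closest precedent for our estimator is the disagreement-based regression of Amortila et al. (2024). It compares two functions only where they differ by more than a threshold, and it was designed for finite misspecified classes under the squared loss. We use a multiscale version of this idea, analyzed with the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002).

**Importance ratio estimation.** Upper bounds for learning with an estimated ratio appear in Feng et al. (2024), Liu et al. (2026) and van der Laan (2026). Xu et al. (2025) show that weighting is unnecessary when the ratio is sub-exponential. To our knowledge, the optimal dependence on the ratio error was not known in the present setting. We treat the ratio estimate as a black box of given accuracy, following Balakrishnan et al. (2023).

**Notation.** Constants $c,C$ may depend on the constants $c_L,c_0,c_\psi,c_r$ introduced below and, in lower bounds, on the loss. The symbols $\lesssim$ and $\asymp$ hide such constants. We assume $n\ge3$.

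## 2 Problem formulation

### 2.1 Loss functions and their modulus of smoothness

Let $I=[-3,3]$. The loss $L(y,\cdot)$ is convex and $c_L$-Lipschitz on $I$ for every $y$. Its second modulus of smoothness is
$$
\omega(t)=\sup\{L(y,a+v)+L(y,a-v)-2L(y,a):\ y\in\mathcal Y,\ |v|\le t,\ a\pm v\in I\}.
$$
For the squared loss with bounded responses, the Huber loss and the logistic loss, $\omega(t)\lesssim t^2$. For the check loss at any quantile level, $\omega(t)=t$ for $t\le3$.

A second difference of step $2v$ is a sum of four second differences of step $v$. Hence $\omega(2t)\le4\omega(t)$, and
$$
\omega(s)\le\omega(t)\le4(t/s)^2\omega(s)\qquad(0<s\le t).\tag{1}
$$

We call $L$ a *residual loss* if $\mathcal Y=\mathbb R$ and $L(y,a)=\rho(y-a)$, where $\rho$ is convex and Lipschitz and $\rho(z)\to\infty$ as $|z|\to\infty$. The check, Huber and $\epsilon$-insensitive losses are examples.

### 2.2 Measurement under source and target distributions

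Let $P$ and $Q$ be the source and target input laws, and let $\phi=dQ/dP$. The corresponding expectations are $E_S,E_T$, and the $\mathcal L^2$ norms are $\|\cdot\|_S,\|\cdot\|_T$. For the true function $f^*$, put
$$
\Delta_x(a)=E[L(y,a)-L(y,f^*(x))\mid x],\qquad \Delta_f(x)=\Delta_x(f(x)).
$$
Our criterion is the target excess risk $\mathcal E_T(f)=E_T\Delta_f$.

We observe $n$ labeled source pairs $(x_i,y_i)$ and, independently, $m$ unlabeled target inputs. The empirical $\mathcal L^2$ norm on the target inputs is $\|\cdot\|_m$.

### 2.3 Information about the importance ratio

We consider the two cases of Feng et al. (2023):

- (i) $\phi\le\alpha$, and we set $V=\alpha$;
- (ii) $E_S\phi^2\le\beta^2$, and we set $V=\beta^2$.

In both cases $E_S\phi^2\le V$. The learner also receives an estimate $w\ge0$ of $\phi$, constructed independently of the labeled sample. It may use the target inputs and held-out source inputs, and we treat it as fixed. For $\eta\in[0,1]$, we call $w$ an *$\eta$-accurate pilot* if
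$$
E_S w^2\le V,\qquad E_S(\sqrt w-\sqrt\phi)^2\le\eta .\tag{2}
$$
The value $\eta=0$ means that the ratio is known. The value $\eta=1$ covers the absence of any estimate, because $w=0$ is always 1-accurate.

## 3 Main results

Let $\mathbb B$ be the unit ball of the RKHS $\mathcal H_K$.

**Assumption 1.** $K(x,x)\le1$ and $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$ for all $x,x'$. Here $\mu_1\ge\mu_2\ge\cdots$, the $\psi_j$ are orthonormal in $\mathcal L^2(Q)$, and $\|\psi_j\|_\infty\le c_\psi$.

**Assumption 2.** $f^*\in\mathbb B$, and $\Delta_x(a)\ge c_0(a-f^*(x))^2$ for all $x$ and all $a\in I$.

These are the two assumptions behind the TIRW bound, except that we state the curvature condition pointwise rather than in integrated form.

Put $N(t)=\sum_j\min(1,\mu_j/t^2)$. Define three scales by
$$
n\delta_1^2=N(\delta_1),\qquad n\delta^2=VN(\delta),\qquad \bar\delta=\delta\sqrt{N(\delta)}=\delta^2\sqrt{n/V}.
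$$
Thus $\delta_1^2$ is the rate without shift, and $\delta^2$ is the rate with a known ratio. In Sections 3.1 and 3.2 we work in the nontrivial regime $\delta^2\le\mu_1$. Since $\sum_j\mu_j\le1$, it follows that $1\le N(\delta)\le n$ and $n^{-1/2}\le\delta_1\le\delta\le\bar\delta\le1$. Set
$$
\bar N(t)=N(t)\quad(t\le\delta),\qquad \bar N(t)=N(\delta)\delta^2/t^2\quad(t>\delta).
$$
The spectrum is *regular* if $N(t)\le c_r\,\#\{j:\mu_j\ge t^2\}$ for $0<t^2\le\mu_1$. Finite rank, polynomial and exponential spectra are regular.

**The estimator.** We first discard every function whose unweighted empirical loss can be lowered too much by a thresholded move. Let
$$
S_u(z)=\operatorname{sign}(z)\min\{(|z|-u)_+,2\},\qquad s_u=\frac{u}{2\sqrt{\log n}},
$$
and let $\mathcal U$ consist of $\delta_1$ and all numbers $2^k\delta\in[\delta_1,2]$ with $k\in\mathbb Z$. For a standard normal $Z$, define
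$$
D_u(f,g)=\frac1n\sum_{i=1}^n\Big\{L(y_i,f(x_i))-E_ZL\big(y_i,f(x_i)-S_u(g(x_i)+s_uZ)\big)\Big\},
$$
$$
\operatorname{pen}_u(g)=\frac{\log n}{n}\times
\begin{cases}
N(u),&u\le\delta,\\
1+N(\delta)\big(\|g\|_m^2+\delta^2\|g\|_K^2\big)/u^2,&u>\delta.
\end{cases}
$$
For a sufficiently large constant $C_0$, put
$$
\mathcal C=\{f\in\mathbb B:\ D_u(f,g)\le C_0\operatorname{pen}_u(g)\text{ for all }u\in\mathcal U,\ g\in2\mathbb B\}.
$$
With $w_n=\min(w,\sqrt{nV})$, the estimator is
$$
\widehat f\in\mathop{\rm argmin}_{f\in\mathcal C}\ \frac1n\sum_{i=1}^n\Big\{w_n(x_i)+\frac{\delta^2}{\delta_1^2}\Big\}L(y_i,f(x_i)).\tag{3}
$$
The objective and constraints are continuous in the vector $(f(x_i))_i$, so the minimum is attained when $\mathcal C\ne\emptyset$. Otherwise set $\widehat f=0$. The estimator uses neither $\eta$ nor the eigenfunctions.

**Form of the lower bounds.** Fix the loss, the spectrum, the case, and $n,V,\eta$. We call a rate $\mathfrak R$ *unimprovable* if there are a pair $(K,Q)$ satisfying Assumption 1 with $c_\psi=1$ and a function $w$ for which the following holds. Take any estimator $\widetilde f$, possibly randomized and not necessarily in $\mathcal H_K$. It may know $K,Q,w$ and use any finite number of extra unlabeled source inputs. Then some source distribution satisfying Assumption 2, the ratio condition and (2) gives
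$$
E\,\mathcal E_T(\widetilde f)\ge c\,\mathfrak R .
$$
Here $c$ and $c_0$ depend only on the loss and $c_r$.

### 3.1 Minimax rate for the uniformly bounded case

**Theorem 1.** In case (i), let
$$
\mathfrak R_\infty(\eta)=\delta^2+\max_{\delta_1\le t\le\delta}\min\Big\{\eta\,\omega(t),\ \frac{\alpha N(t)}n\Big\}.
$$

(a) Under Assumptions 1–2 and (2), if $m\ge C_0N(\delta)\log n$, then $\mathcal E_T(\widehat f)\le C\,\mathfrak R_\infty(\eta)\log^3n$ with probability at least $1-Cn^{-2}$, and also in expectation.

(b) For every residual loss, every regular spectrum, every $\alpha\ge16$ and every $\eta\in[0,1]$, the rate $\mathfrak R_\infty(\eta)$ is unimprovable.

**Corollary 1.** For the check loss and $\mu_j\asymp j^{-2r}$ with $r>1/2$,
$$
\mathfrak R_\infty(\eta)\asymp\Big(\frac\alpha n\Big)^{\frac{2r}{2r+1}}+\min\Big\{\alpha\, n^{-\frac{2r}{2r+1}},\ \eta^{\frac1{r+1}}\Big(\frac\alpha n\Big)^{\frac r{r+1}}\Big\}.
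$$

For fixed $\alpha$, the exponent of $n$ is therefore unchanged, and the cost of an unknown ratio lies in the dependence on $\alpha$.

### 3.2 Minimax rate for the second moment bounded case

Here the exponent of $n$ itself changes.

**Theorem 2.** In case (ii), let
$$
\mathfrak R_2(\eta)=\delta^2+\max_{\delta_1\le t\le\bar\delta}\min\Big\{\eta\,\omega(t),\ \sqrt{\frac{\omega(t)\,\beta^2\bar N(t)}n}\Big\}.
$$

(a) Under Assumptions 1–2 and (2), if $m\ge C_0N(\delta)\log n$, then $\mathcal E_T(\widehat f)\le C\,\mathfrak R_2(\eta)\log^3n$ with probability at least $1-Cn^{-2}$, and also in expectation.

(b) For every residual loss, every regular spectrum, every $\beta^2\ge16$ and every $\eta\in[0,1]$, the rate $\mathfrak R_2(\eta)$ is unimprovable.

**Corollary 2.** Fix $\beta$, and allow constants to depend on it.

(a) We have $\mathfrak R_2(0)=\delta^2$ and
$$
\mathfrak R_2(1)\asymp\delta\sqrt{\omega(\delta)}.
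$$
For a residual loss, these have the same order as $n\to\infty$ if and only if $\rho$ has a Lipschitz derivative.

(b) For the check loss,
$$
\mathfrak R_2(\eta)\asymp\delta^2+\min\big\{\delta^{3/2},\ \delta^{4/3}\eta^{1/3},\ \delta^2\eta\sqrt n\big\}.\tag{4}
$$
In particular $\mathfrak R_2(1)\asymp(\delta^2)^{3/4}$. Moreover, $\mathfrak R_2(\eta)=O(\delta^2)$ if and only if the Hellinger error satisfies $\sqrt\eta=O(n^{-1/4})$.

**Table 1.** Minimax target excess risk for the check loss, up to logarithmic factors, with $\beta$ and the kernel spectrum fixed. The last column is the bound of Feng et al. (2023) for the unweighted estimator.

| Spectrum | (i), known ratio | (i), unknown ratio | (ii), known ratio | (ii), unknown ratio | (ii), earlier bound |
|---|---|---|---|---|---|
| Finite rank or exponential | $\alpha/n$ | $\alpha/n$ | $n^{-1}$ | $n^{-3/4}$ | $n^{-1/3}$ |
| Polynomial | $(\alpha/n)^{\frac{2r}{2r+1}}$ | $\min\{\alpha n^{-\frac{2r}{2r+1}},(\alpha/n)^{\frac r{r+1}}\}$ | $n^{-\frac{2r}{2r+1}}$ | $n^{-\frac{3r}{4r+2}}$ | $n^{-\frac{2r}{6r+1}}$ |

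**Remark 1.** The gap concerns the excess risk. Lemma 3 below gives $\|\widehat f-f^*\|_T^2\lesssim\delta^2\log^2n$ for every $\eta$. The gap therefore disappears if the excess risk is also bounded above by a multiple of the squared $\mathcal L^2(Q)$ error. That is Assumption 3 of Feng et al. (2023), which their TIRW bound does not need. Our lower bounds show that it cannot simply be dropped when the ratio is unknown.

### 3.3 Minimax rate without curvature

For the hinge loss, Assumption 2 fails when the class probability can approach $1/2$. The next result covers this situation.

**Theorem 3.** Assume only that $K(x,x)\le1$, $\mathcal H_K$ is separable, $f^*\in\mathbb B$, $\Delta_x\ge0$ on $I$, and (2) holds. Let $\check f$ minimize $\sum_i\{w(x_i)+\sqrt V\}L(y_i,f(x_i))$ over $\mathbb B$. Then
$$
E\,\mathcal E_T(\check f)\lesssim\sqrt{V/n}+
\begin{cases}
\min\{\eta,\ \alpha n^{-1/2}\}&\text{in case (i)},\\
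\min\{\eta,\ \beta n^{-1/4}\}&\text{in case (ii)}.
\end{cases}
$$
For the hinge loss and $16\le V\le n$, these rates are unimprovable over this larger class of distributions, already for a kernel of rank one.

In case (ii) with fixed $\beta$, the known-ratio rate is again retained exactly when $\sqrt\eta=O(n^{-1/4})$.

## 4 Conclusion

With a known ratio, losses with enough curvature share one rate under covariate shift. With an unknown ratio, they separate according to their modulus of smoothness. For nonsmooth losses, the ratio identifies subpopulations that are rare in the source data, much more frequent in the target data, and unusually sensitive to small errors. Theorems 1–3 quantify the value of this information.

The results are worst-case statements that impose no smoothness on the ratio. Such structure enters only through the accuracy $\eta$ it makes attainable. We do not know whether the rates of Theorems 1 and 2 can always be reached in polynomial time, or whether their logarithmic factors can be removed.

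## Appendix A. Technical proofs

Write $E_n$ for the average over the labeled sample. For a function $h$, put
$$
\ell_h(x,y)=L(y,f^*(x)+h(x))-L(y,f^*(x)).
$$
We use three standard results.

**(T1) Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.3.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_iEX_i^2\preceq W$. For $s\ge\|W\|^{1/2}+b/3$,
$$
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{s^2/2}{\|W\|+bs/3}\Big).
$$

**(T2) Talagrand's inequality** (Bousquet, 2002). Let $Y=\sup_\xi|(E_n-E_S)\xi|$ over a separable class with $\|\xi\|_\infty\le b$ and $E_S\xi^2\le s^2$. With probability at least $1-n^{-2}$,
$$
Y\le2EY+C\big(s\sqrt{\log n/n}+b\log n/n\big).
$$

**(T3) Symmetrization and contraction** (Wainwright, 2019, Chapters 4–5). For $\mathcal G\subset2\mathbb B$, a weight $b(x)\ge0$ and independent random signs $\varepsilon_i$,
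$$
E\sup_{g\in\mathcal G}|(E_n-E_S)\,b\,\ell_g|\le4c_L\,E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_ib(x_i)g(x_i)\Big|.
$$

### A.1 Proof of Theorems 1(a) and 2(a)

Sums run over the indices with $\mu_j>0$. For $g=\sum_jg_j\psi_j\in\mathcal H_K$, put
$$
\|g\|_*^2=\|g\|_T^2+\delta^2\|g\|_K^2=\sum_jg_j^2(1+\delta^2/\mu_j).
$$
Let $\Psi(x)\in\ell^2$ have entries $\{\mu_j/(\mu_j+\delta^2)\}^{1/2}\psi_j(x)$. Then $\|\Psi(x)\|^2\le N_*:=c_\psi^2N(\delta)$. Also, $g(x)$ is the inner product of $\Psi(x)$ with a vector of norm $\|g\|_*$. Therefore
$$
\|g\|_\infty^2\le N_*\|g\|_*^2.\tag{5}
$$

**Lemma 1.** With probability at least $1-n^{-2}$, every $g\in\mathcal H_K$ satisfies $\big|\|g\|_m^2-\|g\|_T^2\big|\le\|g\|_*^2/2$.

*Proof.* Keep the first $D$ coordinates of $\Psi$, and let $\Lambda=E_T\Psi\Psi^\top$. Then $1/2\le\|\Lambda\|\le1$ and $\operatorname{tr}\Lambda\le N(\delta)$. Apply (T1) to $\Psi\Psi^\top-\Lambda$ at the target inputs, with $b=N_*$, $W=mN_*\Lambda$ and $s=m/2$. The failure probability is at most $16N(\delta)e^{-cm/N_*}\le n^{-2}$. The failure events increase with $D$, so we may let $D\to\infty$. ∎

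The next lemma is the main step. It bounds the part of the pointwise excess risk above $\omega(2u)$ by the complexity at scale $u$ alone.

**Lemma 2.** With probability at least $1-Cn^{-2}$, the event of Lemma 1 holds, $f^*\in\mathcal C$, and for all $f\in\mathcal C$ and $u\in\mathcal U$, with $g=f-f^*$,
$$
E_S\big(\Delta_f-\omega(2u)\big)_++E_S\big(|g|-2u\big)_+^2\le C\operatorname{pen}_u(g).\tag{6}
$$

*Proof.* **Step 1: Gaussian perturbations.** Fix $u$ and put
$$
v=\min(u,\delta),\qquad\nu_j=\min(\mu_j,v^2),\qquad\varsigma^2=\frac{s_u^2}{c_\psi^2v^2N(v)}.
$$
Then $\gamma(x):=\varsigma^2\sum_j\nu_j\psi_j(x)^2\le s_u^2$.

For $g\in2\mathbb B$, let $\Pi_g$ be the product law of $\vartheta_0\sim \mathcal N(0,1)$ and $\vartheta_j\sim\mathcal N(g_j,\varsigma^2\nu_j)$, $j\ge1$. Define
$$
h_\vartheta(x)=S_u\Big(\sum_{j\ge1}\vartheta_j\psi_j(x)+\vartheta_0\sqrt{s_u^2-\gamma(x)}\Big),
$$
with $h_\vartheta(x)=0$ where the series diverges. For each $x$, the law of $h_\vartheta(x)$ under $\Pi_g$ is that of $S_u(g(x)+s_uZ)$.

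We choose a reference law $\Pi$ that does not depend on $g$. If $u\le\delta$, let $\vartheta_0\sim\mathcal N(0,1)$ and $\vartheta_j\sim\mathcal N(0,\varsigma^2\mu_j)$ independently. At most $N(u)$ indices have $\nu_j<\mu_j$, and $\mu_j/\nu_j\le n$. Hence
$$
\mathrm{KL}(\Pi_g\|\Pi)\le\frac{\|g\|_K^2}{2\varsigma^2}+\frac12\sum_j\log\frac{\mu_j}{\nu_j}\le CN(u)\log n.
$$
If $u>\delta$, take $\Pi=\Pi_0$. Then
$$
\mathrm{KL}(\Pi_g\|\Pi)=\sum_j\frac{g_j^2}{2\varsigma^2\nu_j}\le\frac{2N_*\|g\|_*^2\log n}{u^2}.
$$
On the event of Lemma 1, both cases give $\mathrm{KL}(\Pi_g\|\Pi)+3\log n\le Cn\operatorname{pen}_u(g)$.

**Step 2: a uniform inequality.** For any measurable $h$ with $|h|\le2$, we have $|\ell_h|\le2c_L$. Assumption 2 gives $E_S\ell_h^2\le(c_L^2/c_0)E_S\ell_h$. Let $\lambda=\min\{1/(2c_L),c_0/(2c_L^2)\}$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$
E_Se^{-\lambda\ell_h}\le e^{-\lambda E_S\ell_h/2}.
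$$
By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-3}$,
$$
\int\exp\{n\lambda(E_S\ell_{h_\vartheta}/2-E_n\ell_{h_\vartheta})\}\,d\Pi\le n^3.
$$
Now use $\int F\,d\Pi_g\le\mathrm{KL}(\Pi_g\|\Pi)+\log\int e^F d\Pi$, and take a union bound over the $O(\log n)$ elements of $\mathcal U$. For $C_0$ large enough, all $u\in\mathcal U$ and $g\in2\mathbb B$ satisfy
$$
0\le\frac12\int E_S\ell_{h_\vartheta}\,d\Pi_g\le\int E_n\ell_{h_\vartheta}\,d\Pi_g+C_0\operatorname{pen}_u(g).\tag{7}
$$
Since $S_u$ is odd, $\int E_n\ell_{h_\vartheta}\,d\Pi_{-g}=-D_u(f^*,g)$. Thus (7), applied to $-g$, shows that $f^*\in\mathcal C$.

**Step 3: convexity.** Let $f\in\mathcal C$ and $g=f-f^*$. Fix $x$, suppress it from the notation, and put $h=S_u(g+s_uZ)$. The event $|s_uZ|\le u$ has probability at least $1-n^{-2}$. On it, $h$ lies between $0$ and $g$, and $|g-h|\le2u$. Convexity then gives
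$$
L(y,f^*+h)-L(y,f^*)\le L(y,f)-L(y,f-h).
$$
Off the event, this inequality fails by at most $4c_L$. Averaging over $Z$ and the sample yields
$$
\int E_n\ell_{h_\vartheta}\,d\Pi_g\le D_u(f,g)+4c_Ln^{-2}\le C\operatorname{pen}_u(g).
$$
Together with (7), this proves
$$
E_SE_Z\,\Delta_x(f^*+h)\le C\operatorname{pen}_u(g).\tag{8}
$$

On the same event for $Z$, consider the second difference of $\Delta_x$ at the points $f^*+g$, $f^*+h$ and $f^*+2h-g$. All three lie in $I$, and $\Delta_x\ge0$. Therefore
$$
\Delta_x(f)\le2\Delta_x(f^*+h)+\omega(2u).
$$
Also $c_0(|g|-2u)_+^2\le c_0h^2\le\Delta_x(f^*+h)$. The event has probability at least $1/2$, so (8) implies (6). ∎

**Lemma 3.** On the event of Lemma 2, every $f\in\mathcal C$ satisfies, with $g=f-f^*$,
$$
\|g\|_S\le C\delta_1\sqrt{\log n},\qquad\|g\|_*\le C\delta\log n,\qquad\|g\|_\infty\le C\bar\delta\log n.\tag{9}
$$
Moreover, $\operatorname{pen}_u(g)\le C\bar N(u)\log^3n/n$ whenever $\delta<u\le\|g\|_\infty$.

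*Proof.* The first bound follows from (6) at $u=\delta_1$. For $\delta\le u\le\|g\|_\infty$, Lemma 1 and (5) give
$$
\operatorname{pen}_u(g)\le C\,\frac{N(\delta)\log n}{n}\cdot\frac{\|g\|_*^2+\delta^2}{u^2}.\tag{10}
$$
On $\{4u<|g|\le8u\}$ we have $g^4\le256u^2(|g|-2u)_+^2$. Apply (6) and (10) at each $u=2^k\delta$, $k\ge0$, for which this set is nonempty. There are $O(\log n)$ such values, so
$$
E_S\big[g^4\mathbf 1\{|g|>4\delta\}\big]\le C\,\frac{N(\delta)\log^2n}{n}\,(\|g\|_*^2+\delta^2).
$$
The Cauchy–Schwarz inequality, $E_S\phi^2\le V$ and $VN(\delta)/n=\delta^2$ now yield
$$
\|g\|_*^2\le20\delta^2+E_S\big[\phi g^2\mathbf 1\{|g|>4\delta\}\big]\le20\delta^2+C\delta(\|g\|_*+\delta)\log n.
$$
This proves the second bound. The remaining claims follow from (5) and (10). ∎

**Lemma 4.** With probability at least $1-Cn^{-2}$,
$$
E_S[w\Delta_{\widehat f}]\le C\delta^2\log^2n,\qquad E_S\Delta_{\widehat f}\le C\delta_1^2\log^2n.
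$$

*Proof.* Let $\mathcal G$ be the deterministic set of $g\in2\mathbb B$ satisfying (9). For a weight $b$, put $Y_b=\sup_{g\in\mathcal G}|(E_n-E_S)b\ell_g|$.

For $b=w_n$, (T3) and the representation through $\Psi$ give
$$
EY_{w_n}\le C\sup_{\mathcal G}\|g\|_*\sqrt{VN_*/n}\le C\delta^2\log n.
$$
The functions $w_n\ell_g$ have $\mathcal L^2$ norm at most $C\sqrt V\bar\delta\log n$ and supremum norm at most $C\sqrt{nV}\bar\delta\log n$. Since $\bar\delta\sqrt{V/n}=\delta^2$, (T2) gives $Y_{w_n}\le C\delta^2\log^2n$. This step follows the argument of Feng et al. (2023, Lemma 2).

For $b=1$, let $\Sigma=E_S[K(\cdot,x)\otimes K(\cdot,x)]$ and $A=\Sigma+\delta_1^2\,\mathrm{Id}$. The operator $\Sigma A^{-1}$ is dominated by both $\mathrm{Id}$ and $\Sigma/\delta_1^2$. Computing its trace in the orthonormal basis $\sqrt{\mu_j}\psi_j$ of $\mathcal H_K$ gives $\operatorname{tr}(\Sigma A^{-1})\le c_\psi^2N(\delta_1)$. By (T3),
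$$
EY_1\le C\sup_{\mathcal G}\|A^{1/2}g\|_K\sqrt{\operatorname{tr}(\Sigma A^{-1})/n}\le C\delta_1^2\sqrt{\log n}.
$$
Since $1/n\le\delta_1^2$, (T2) gives $Y_1\le C\delta_1^2\log n$.

As $f^*\in\mathcal C$, the definition (3) implies
$$
E_S\big[(w_n+\delta^2/\delta_1^2)\Delta_{\widehat f}\big]\le Y_{w_n}+(\delta^2/\delta_1^2)Y_1\le C\delta^2\log^2n.
$$
Both summands on the left are nonnegative. Finally $w-w_n\le w^2/\sqrt{nV}$, so
$$
E_S[(w-w_n)\Delta_{\widehat f}]\le c_L\|\widehat f-f^*\|_\infty\sqrt{V/n}\le C\delta^2\log n.\qquad∎
$$

**Proof of Theorems 1(a) and 2(a).** Write $\Delta=\Delta_{\widehat f}$, $g=\widehat f-f^*$ and $\zeta=\phi\mathbf 1\{\phi>4w\}$. Then $\phi\le4w+\zeta$ and $\zeta\le4(\sqrt\phi-\sqrt w)^2$. Hence $E_S\zeta\le4\eta$, and Lemma 4 gives
$$
\mathcal E_T(\widehat f)\le C\delta^2\log^2n+E_S[\zeta\Delta].
$$

A second difference centered at $f^*(x)$ shows that $\Delta\le\omega(|g|)\le\omega(2)$. List $\mathcal U$ as $u_0<u_1<\cdots$. Consecutive ratios are at most 2, and the last element exceeds 1. Thus the sets
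$$
A_0=\{\Delta\le2\omega(2u_0)\},\qquad A_k=\{2\omega(2u_{k-1})<\Delta\le2\omega(2u_k)\}\quad(k\ge1)
$$
cover the input space. Put $t_0=u_0$ and $t_k=u_{k-1}$ for $k\ge1$.

On $A_k$ we have $\Delta\le32\omega(t_k)$. If $k\ge1$ and $A_k$ is nonempty, then $t_k\le\|g\|_\infty$, and $\Delta\le2(\Delta-\omega(2t_k))_+$ on $A_k$. Lemma 4 for $k=0$, and Lemmas 2–3 for $k\ge1$, therefore give
$$
e_k:=E_S[\Delta\mathbf 1_{A_k}]\le\frac{C\bar N(t_k)}n\times
\begin{cases}
\log^2n,&t_k\le\delta,\\
\log^3n,&t_k>\delta.
\end{cases}
$$

In case (i),
$$
E_S[\zeta\Delta\mathbf 1_{A_k}]\le C\min\{\eta\omega(t_k),\alpha e_k\}.
$$
Each of the $O(\log n)$ terms with $t_k\le\delta$ is at most $C\mathfrak R_\infty(\eta)\log^2n$. For $t_k>\delta$ we have $\alpha\bar N(t_k)/n=\delta^4/t_k^2$, so these terms sum to at most $C\delta^2\log^3n$.

In case (ii), the Cauchy–Schwarz inequality gives
$$
E_S[\zeta\Delta\mathbf 1_{A_k}]\le C\min\big\{\eta\omega(t_k),\ \beta\sqrt{\omega(t_k)e_k}\big\}.
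$$
This is at most $C\mathfrak R_2(\eta)\log^2n$ when $t_k\le\bar\delta$. The other nonempty sets have $\bar\delta<t_k\le C\bar\delta\log n$. For them, (1) gives $\omega(t_k)\le C\omega(\bar\delta)\log^2n$ and $\omega(t_k)\bar N(t_k)\le4\omega(\bar\delta)\bar N(\bar\delta)$, so the same bound holds. Summing over $k$ proves the claim.

The bounds in expectation follow from $\mathcal E_T(\widehat f)\le2c_L$ and $\delta^2\ge1/n$. ∎

### A.2 Proof of Theorems 1(b) and 2(b)

We first construct a sensitive response law and a background law that conceals it. The *risk* of a law $F$ is the function $a\mapsto\int\rho(y-a)\,dF(y)$. Its *excess risk* is the risk minus its minimum.

**Lemma 5.** For every residual loss there are constants $\kappa,c>0$ with the following properties. For $0<\tau\le1/4$, we have $\omega(\tau)\ge\kappa\tau^2$. If
$$
0\le\pi\le\pi_0:=\frac{\kappa\tau^2}{64\,\omega(\tau)},
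$$
there are laws $H_\sigma,B_\sigma$ for $\sigma=\pm1$ such that:

1. both have excess risk at least $(\kappa/4)(a-2\sigma\tau)^2$ on $I$, with minimizer $2\sigma\tau$;
2. the excess risk of $H_\sigma$ is at least $c\,\omega(\tau)$ whenever $\sigma a\le0$;
3. the mixtures $F_\sigma=\pi H_\sigma+(1-\pi)B_\sigma$ satisfy $\mathrm{KL}(F_+\|F_-)\le18\tau^2$.

*Proof.* The risk of a unit-variance normal law is smooth and coercive. Its second derivative is positive everywhere, because $\rho''$ is a nonzero positive measure. Let $\Gamma_0$ be the unit-variance normal law whose risk $R$ is minimized at 0. Its translate by $b$, denoted $\Gamma_b$, has risk $R(\cdot-b)$. Set $\kappa=\min_{|a|\le5}R''(a)>0$. Taking a second difference of $R$ gives $\omega(\tau)\ge\kappa\tau^2$. In particular $\pi_0\le1/64$.

We use the following balancing operation twice. Let $F$ be a law, $|a^*|\le1$ and $0\le\epsilon\le1/2$. Suppose that a subgradient $\xi$ of the risk of $F$ at $a^*$ satisfies $2\epsilon|\xi|\le\kappa$. Then there is $b$ with
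$$
\epsilon\xi+(1-\epsilon)R'(a^*-b)=0,\qquad|b-a^*|\le2\epsilon|\xi|/\kappa\le1.\tag{11}
$$
The risk of $\epsilon F+(1-\epsilon)\Gamma_b$ is minimized at $a^*$. Since $|a-b|\le5$ on $I$, its excess risk there is at least $(\kappa/4)(a-a^*)^2$.

Choose $z$ with $\rho(z+\tau)+\rho(z-\tau)-2\rho(z)>\omega(\tau)/2$. Obtain $H_\sigma$ by balancing the point mass at $z+\sigma\tau$, with $a^*=2\sigma\tau$ and $\epsilon=\min\{1/2,\kappa/(2c_L)\}$. The second difference of its excess risk at $0,\sigma\tau,2\sigma\tau$ is at least $\epsilon\omega(\tau)/2$. That excess risk is nonnegative and vanishes at $2\sigma\tau$. It is therefore at least $\epsilon\omega(\tau)/2$ at 0, and by convexity whenever $\sigma a\le0$. This proves property 2.

Next let $\xi$ be a subgradient of the risk of $H_{-\sigma}$ at $2\sigma\tau$. The point $6\sigma\tau$ is at distance $8\tau$ from the minimizer of this risk, so the excess risk there is at most $\omega(8\tau)$. Convexity gives
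$$
|\xi|\le\frac{\omega(8\tau)}{4\tau}\le\frac{16\,\omega(\tau)}\tau.
$$
Obtain $B_\sigma$ by balancing $H_{-\sigma}$, with $a^*=2\sigma\tau$ and $\epsilon=\pi/(1-\pi)\le2\pi$. Here $2\epsilon|\xi|\le\kappa\tau$, so (11) yields a shift $b_\sigma$ with $|b_\sigma|\le3\tau$. Property 1 now holds for both laws, and
$$
F_\sigma=\pi H_++\pi H_-+(1-2\pi)\Gamma_{b_\sigma}.
$$
The first two components do not depend on $\sigma$. By convexity of the divergence, $\mathrm{KL}(F_+\|F_-)\le(b_+-b_-)^2/2\le18\tau^2$. ∎

The point mass can be replaced by a sufficiently narrow uniform law without changing the proof. Thus the lower bounds do not rely on atoms in the response.

**Proof of Theorems 1(b) and 2(b).**

**Step 1: kernel and candidate functions.** Let $\mathcal X=[0,1)^2\cup\{x_\circ\}$, and let $Q$ be Lebesgue measure on the square. Let $\psi_j$ be the Walsh–Paley functions of the first coordinate, with $\psi_j(x_\circ)=0$. They are orthonormal and take the values $\pm1$ on the square. When $M$ is a power of two, the first $M$ of them span the indicators of $M$ equal vertical strips. The kernel $K=\sum_j\mu_j\psi_j\otimes\psi_j$ satisfies Assumption 1. It is a continuous kernel on a compact space if the coordinates are read as binary sequences.

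Fix $t$ in the range of the relevant maximum, and put $v=\min(t,\delta)$. Let $M$ be the largest power of two with $\mu_M\ge v^2$. Regularity gives $N(v)\le2c_rM$.

Call the first $d=\lceil Mv^2/t^2\rceil$ strips *active*, and let $q=d/M$ be their total target probability. Since $N(v)v^2/t^2=\bar N(t)\ge1$,
$$
v^2/t^2\le q\le(1+2c_r)v^2/t^2 .
$$
Note that $q=1$ when $t\le\delta$. Set
$$
p=\min\Big\{\frac12,\ \frac{8qN(v)}{nv^2}\Big\}.
$$
Since $1/V\le N(v)/(nv^2)\le1$ and $V\ge16$,
$$
p\ge\frac{8q}V,\qquad qp\asymp\frac{\bar N(t)}{nt^2},\qquad\frac{np}M\le\frac C{t^2}.\tag{12}
$$

Let $\tau=c_2t$ for a small constant $c_2\le1/4$. For $\sigma\in\{\pm1\}^d$, let $f_\sigma$ equal $2\sigma_k\tau$ on the $k$th active strip and zero elsewhere. We choose $c_2$ so that
$$
\|f_\sigma\|_K^2\le4\tau^2q/\mu_M\le1,\qquad18\tau^2np/M\le1/2.\tag{13}
$$
By (1), $\omega(\tau)\asymp\omega(t)$, and so $\pi_0\asymp t^2/\omega(t)$.

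**Step 2: a hidden subpopulation.** Put
$$
\theta_0=\begin{cases}Vp\pi_0&\text{in case (i)},\\ \sqrt{Vp\pi_0/(2q)}&\text{in case (ii)},\end{cases}
\qquad\theta=\min\Big\{\frac12,\frac\eta{2q},\theta_0\Big\},\qquad\pi=\min(\theta,\pi_0).
$$
Divide $[0,1)$ into $J$ equal intervals. View each as a circle, and choose in it an independent, uniformly rotated arc of relative length $\theta$. Let $U$ be the union of these arcs. If $\theta=0$, it is empty.

Given $(\sigma,U)$, define the source distribution as follows.

| Region | Source density | Response law |
|---|---|---|
| Active strip $k$, second coordinate in $U$ | $p\pi/\theta$ | $H_{\sigma_k}$ |
| Active strip $k$, second coordinate outside $U$ | $p(1-\pi)/(1-\theta)$ | $B_{\sigma_k}$ |
| Inactive strips | $1/2$ | $\Gamma_0$ |

The remaining source probability is placed at $x_\circ$, with response law $\Gamma_0$. Assumption 2 holds with $f^*=f_\sigma$ and $c_0=\kappa/4$.

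We check the ratio conditions. On the active strips $\phi\le1/p$, except on the first region when $\pi=\pi_0$, where $\phi=\theta/(p\pi_0)$. In case (i) we have $q=1$, so (12) and the choice of $\theta_0$ give $\phi\le V$. In case (ii),
$$
E_S\phi^2=E_T\phi\le2+\frac qp+\frac{q\theta^2}{p\pi_0}\le V.
$$

Let $w$ equal $1/p$ on the active strips, $2$ on the inactive strips and $0$ at $x_\circ$. It does not depend on $\sigma$, $U$ or $J$. We have $E_Sw^2\le q/p+2\le V$, and
$$
E_S(\sqrt w-\sqrt\phi)^2\le E_S|w-\phi|=2q(\theta-\pi)\le\eta.
$$
Thus (2) holds.

**Step 3: the subpopulation cannot be located.** Draw $\sigma$ uniformly and independently of $U$. Let $n'$ be the total number of source draws, labeled or not, and take $J\ge16n'^2$.

The *index* of a draw in the square is the interval containing its second coordinate. The law of the indices does not depend on $(\sigma,U)$. Given its index, a draw depends on $U$ only through the arc in that interval. Two draws in the square share an index with probability at most $n'^2/J\le1/16$.

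Consequently, given $\sigma$, the data are within total variation distance $1/16$ of independent draws from the source law averaged over $U$. On active strip $k$, this averaged law has input density $p$ and response law $F_{\sigma_k}$. Its input marginal does not depend on $\sigma$, so the unlabeled draws carry no information.

In the averaged experiment, two sign vectors that differ in one coordinate give data laws with Kullback–Leibler divergence at most $18\tau^2np/M\le1/2$, by (13). By Pinsker's inequality, any guess of $\sigma_k$ is wrong with probability at least $1/4$. In the actual experiment, each fixed $x$ in active strip $k$ therefore satisfies
$$
\Pr\big(\sigma_k\widetilde f(x)\le0\big)\ge3/16.
$$
The interval containing the second coordinate $x^{(2)}$ is visited with probability at most $1/16$. When it is not visited, its arc is independent of the data and of $\sigma$. Hence
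$$
\Pr\big(\sigma_k\widetilde f(x)\le0,\ x^{(2)}\in U\big)\ge\theta/8.
$$
Integrating over the active strips and using properties 1 and 2 of Lemma 5, we obtain
$$
E\,\mathcal E_T(\widetilde f)\gtrsim qt^2+q\theta\,\omega(t).\tag{14}
$$
The expectation includes $(\sigma,U)$, so the bound also holds for some fixed $(\sigma,U)$.

**Step 4: evaluation.** At $t=\delta$, the first term of (14) is $\delta^2$. The second term is of order
$$
\min\{q\omega(t),\ \eta\omega(t),\ q\theta_0\omega(t)\}.
$$
By (12), the last entry is of order $\alpha N(t)/n$ in case (i), and of order $\{\omega(t)\beta^2\bar N(t)/n\}^{1/2}$ in case (ii).

The first entry can be dropped. If $t\le\delta$, then $q=1\ge\eta$. If $t>\delta$, which occurs only in case (ii), then $\omega(t)\gtrsim t^2$ gives
$$
q\theta_0\omega(t)\asymp\delta^2\sqrt{\omega(t)}/t\lesssim\delta^2\omega(t)/t^2\le q\omega(t).
$$
Taking either $t=\delta$ or the maximizing $t$, whichever gives the larger bound, completes the proof. ∎

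### A.3 Proof of Theorem 3

Write $\Delta=\Delta_{\check f}$ and $b=w+\sqrt V$, so that $E_Sb^2\le4V$. The definition of $\check f$ and (T3) give
$$
E\,E_S[b\Delta]\le8c_L\sqrt{E_Sb^2/n}\le16c_L\sqrt{V/n}.
$$
Since $\Delta\ge0$, we get $E\,E_S[w\Delta]\lesssim\sqrt{V/n}$ and $E\,E_S\Delta\lesssim n^{-1/2}$.

Use $\phi\le4w+\zeta$ as in Section A.1. Because $\Delta\le2c_L$, we have $E_S[\zeta\Delta]\le8c_L\eta$. This term is also at most $\alpha E_S\Delta$ in case (i), and at most $\beta(2c_LE_S\Delta)^{1/2}$ in case (ii). Jensen's inequality gives the upper bounds.

For the lower bounds, use Steps 2 and 3 of Section A.2 with $\mu_1=1$ and $M=d=q=1$. Let $f^*=\sigma$ on the square, and use fair labels at $x_\circ$. If $y\in\{\pm1\}$ has mean $\sigma e$ with $e\ge0$, its hinge risk is minimized at $\sigma$, and the excess risk is at least $e$ whenever $\sigma a\le0$. For $e\le1/4$, the laws with means $\pm e$ have divergence $e\log\frac{1+e}{1-e}\le3e^2$.

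First take $p=1/2$ and $\pi_0=1/(4\sqrt n)$. Let $H_\sigma$ be the point mass at $\sigma$, and let $B_\sigma$ be fair. The mixture $F_\sigma$ has mean $\sigma\pi$, so the total divergence is at most $3np\pi^2\le1/2$. Step 3 gives the lower bound $\theta/8$. This has order $\min\{\eta,\alpha n^{-1/2}\}$ in case (i), and $\min\{\eta,\beta n^{-1/4}\}$ in case (ii).

Next take $\theta=\pi=0$ and $p=8/V$. Let $B_\sigma$ have mean $\sigma e$, where $e=\sqrt{V/n}/8$. The total divergence is at most $3npe^2\le1/2$, and Step 3 gives a lower bound of order $\sqrt{V/n}$. ∎

### A.4 Proof of the corollaries

We use an elementary fact. Let $F$ be increasing and $G$ decreasing, both continuous on $(0,\infty)$, with $F(t^*)=G(t^*)$. Then
$$
\max_{a\le t\le b}\min\{F(t),G(t)\}=\min\{G(a),F(t^*),F(b)\}.\tag{15}
$$
The case $\eta=0$ of both corollaries is immediate, so let $\eta>0$.

**Proof of Corollary 1.** Here $N(t)\asymp t^{-1/r}$, so $\delta_1^2\asymp n^{-2r/(2r+1)}$ and $\delta^2\asymp(\alpha/n)^{2r/(2r+1)}$. Apply (15) on $[\delta_1,\delta]$ to $F(t)=\eta t$ and $G(t)=\alpha t^{-1/r}/n$. We have
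$$
G(\delta_1)\asymp\alpha\delta_1^2,\qquad F(t^*)=\eta^{1/(r+1)}(\alpha/n)^{r/(r+1)}.
$$
If $F(\delta)<F(t^*)$, then $F(t^*)\le G(\delta)\asymp\delta^2$. The third entry of (15) can therefore be dropped after adding $\delta^2$. ∎

**Proof of Corollary 2.** For $\delta_1\le t\le\delta$ we have $\beta^2N(t)/n\le\beta^2\delta^2$. The term at $t$ in $\mathfrak R_2(\eta)$ is thus at most $\beta$ times the term at $\delta$. Hence
$$
\mathfrak R_2(\eta)\asymp\delta^2+\max_{\delta\le t\le\bar\delta}\min\big\{\eta\omega(t),\ \delta^2\sqrt{\omega(t)}/t\big\}.
$$

For (a), inequality (1) bounds the second entry by $2\delta\sqrt{\omega(\delta)}$. When $\eta=1$, this order is attained at $t=\delta$, because $\omega(\delta)\gtrsim\delta^2$. By (1) again, $\omega(t)/t^2$ either stays bounded or tends to infinity as $t\to0$. For a convex $\rho$, it stays bounded exactly when $\rho'$ is Lipschitz.

For (b), apply (15) to $\eta t$ and $\delta^2/\sqrt t$, and use $\bar\delta=\delta^2\sqrt n/\beta$. This gives (4). Since $\bar\delta\le1$, we have $\delta^2\le\beta/\sqrt n$. Together with $\eta\le1$, this shows
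$$
1+(\eta\sqrt n)^{1/4}\ \lesssim\ \mathfrak R_2(\eta)/\delta^2\ \lesssim\ 1+\eta\sqrt n,
$$
which proves the threshold. ∎
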